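\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\system}{\textit{Vigil}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Vigil: A Direct-Sum Theorem for SLA Decomposition over\\ Domains That Change at Unknown, Unequal Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network slice crosses several domains, and its orchestrator must split one end-to-end (E2E) Service Level Agreement (SLA) among them using only their noisy reports. The domains change at very different speeds: the radio access network may fluctuate constantly while the core hardly moves. Existing regret guarantees for SLA decomposition assume that no domain changes, and general methods for non-stationary bandits charge every domain for the changes of all the others. We prove that this cross-charge is unnecessary. Our algorithm, \system, is told nothing about when, how often or how much any domain changes. For Mat\'ern and squared exponential kernels, and a bounded shadow price of the SLA, its dynamic regret and hard violation are at most the \emph{sum of the minimax rates that the domains would have in isolation}, up to logarithmic factors and a term that does not depend on the changes. A matching lower bound makes this optimal for every fixed number $D$ of domains, simultaneously for all volatility profiles. It is also optimal in $D$ once the change budgets exceed a mild threshold. The result follows from a general reduction that covers every Lipschitz composition of black boxes with separate feedback.
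\end{abstract}

\section{Introduction}
A 5G/6G slice promises its tenant an E2E latency, throughput or reliability. The promise is kept jointly by the radio access network (RAN), the transport network and the core. Each is run by its own controller, which accepts a local target and reports the performance it achieved and the cost it paid.

\medskip\noindent\textbf{SLA decomposition in a changing network:}
Cheng et al.~\cite{odin} cast the choice of local targets as a constrained kernelized bandit. Their algorithm, Odin, keeps separate models for each domain, and its regret and violation bounds have one summand per domain. They identify dynamic conditions as the main difficulty of the problem, and they observe that the RAN is far more volatile than the core. Their theorem, however, concerns functions that never change. We ask whether the cost of learning still splits over the domains when each one changes at its own unknown speed.

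The answer affects the exponent of the regret. Take two domains with scalar targets and a horizon of $T$ rounds. The first is smooth (squared exponential kernel) and changes $\sqrt T$ times. The second is rough (Mat\'ern-$1/2$ kernel) and never changes. Alone, each has minimax regret $\widetilde\Theta(T^{3/4})$. Any guarantee that depends only on the total number of changes must be $\Omega(T^{7/8})$, since it also has to cover the network in which the rough domain is the one that changes. \system achieves $\Ot(T^{3/4})$ without knowing which network it faces.

\subsection{Challenges}
\textbf{A stable domain has a moving target:}
When the RAN degrades, the best target for the core changes although the core does not. So the domains cannot run independent bandit algorithms. A test on the E2E objective does not help either, because it does not say whose model should be discarded.

\smallskip\noindent\textbf{Changes can hide:}
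A domain may improve at a target that is not in use. The improvement may be worth exploiting only together with moves in other domains, and only while those domains are in a certain short-lived state. Checking for it must be cheap when nothing has changed.

\smallskip\noindent\textbf{Checks interfere:}
A randomly timed check works because the event it looks for is independent of its timing. In a coupled system, checking one domain alters the data of the others. This alters the future decisions, and with them the event being looked for.

\subsection{Contributions}
\textbf{A direct-sum theorem:}
We consider $D$ black boxes combined by any known, possibly time-varying, Lipschitz rule. We bound the dynamic regret by a sum of $D$ terms. Apart from the number $D$, each term involves only the complexity and the changes of one box (Theorem~\ref{thm:main}). We assume no minimum size or spacing of changes.

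\smallskip\noindent\textbf{The minimax rate of SLA decomposition:}
Let $\rho_i$ be the minimax dynamic regret rate of domain $i$ alone, given in Eq.~\eqref{eq:rho}. For fixed $D$ and a bounded shadow price, regret and hard violation are both $\Ot(\sum_i\rho_i)$ (Theorem~\ref{thm:sla}). No algorithm does better on either measure, even if it knows every change budget (Theorem~\ref{thm:lower}). The regret bound is linear in the shadow price, and this too is necessary (Proposition~\ref{prop:price}).

\smallskip\noindent\textbf{Audits that do not interfere:}
\system never restarts the network as a whole. Each domain has one memory length per accuracy level, and it shortens that length when sparse random audits find too many stale predictions. Data routing and scheduling are arranged so that no audit can influence the rounds it is meant to examine (Lemma~\ref{lem:indep}).

\section{Background and Related Work}
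\subsection{Prediction with Abstention}
A ``knows what it knows'' (KWIK) learner~\cite{kwik} must either predict accurately or abstain, and it may abstain on only a bounded number of the points it is shown. Such learners exist for noisy and misspecified linear regression~\cite{strehl,szita}, and they yield algorithms for stationary bandits~\cite{abernethy}. They are the only interface between \system and a domain. We keep one for each dyadic accuracy, an idea that goes back to Auer~\cite{auer02}.

\subsection{Related Work}
\textbf{SLA decomposition:}
Odin~\cite{odin} builds on the constrained optimizer of Xu et al.~\cite{config}. Kobayashi et al.~\cite{kobayashi} add request contexts and cumulative budgets, and they analyze a model with stationary responses. Hsu et al.~\cite{hsu} adapt to changing domains without regret guarantees. Separate feedback from components is also used in stationary Bayesian optimization~\cite{astudillo,wang}.

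\smallskip\noindent\textbf{Non-stationary bandits:}
Random re-exploration as a way to adapt to unknown changes is due to Auer et al.~\cite{adswitch} and Chen et al.~\cite{chen19}. Wei and Luo~\cite{master} turned it into a black-box reduction. Our audits descend from this idea. These methods use one measure of change for the whole environment, as does the parameter-free algorithm for linear semi-bandits in~\cite{semi}. For a single kernelized function, Hong et al.~\cite{hong} give a parameter-free algorithm, and Iwazaki and Takeno~\cite{iwazaki} determine the minimax rates for a known variation budget. Deng et al.~\cite{deng} treat soft constraints. Hu et al.~\cite{hu} obtain optimal exponents for linear bandits with changing decision sets and a known budget.

\smallskip\noindent\textbf{Unequal rates of change:}
Besson et al.~\cite{besson} analyze per-arm restarts when changes are well separated. The closest precedent for our question is the work of Levy, Touitou and Rosenberg~\cite{levy}. They group the arms of a multi-armed bandit into classes with separate change budgets and prove, among other results, a direct-sum lower bound. In those models one arm is pulled at a time. Here all domains act in every round, and a constraint or a nonlinear objective ties their choices together.

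\section{System Design and Problem Formulation}
\subsection{Overview}
We use the architecture of~\cite{odin}. In round $t\in[T]$ the orchestrator learns the E2E target $L_t$ and sends a local target $x_t^i$ to each domain $i\in[D]$. The target belongs to a compact set $X^i\subseteq[0,1]^{d_i}$. The domain replies with
\[
y^i_t=h^i_t(x^i_t)+\xi^i_t,\qquad h^i_t=(f^i_t,g^i_t),
\]
where $f^i_t$ is its performance function and $g^i_t$ its cost function. Noise is independent across rounds, and each coordinate of $\xi^i_t$ is centered and $\sigma_i$-sub-Gaussian with a known $\sigma_i\le1$. A domain that is sampled more often simply has a smaller $\sigma_i$. The sequences $(h^i_t)$ and $(L_t)$ are arbitrary, but they are fixed before the interaction starts.

Throughout, $\|\cdot\|$ is the maximum norm of a vector or function. The notation $\Ot$ hides powers of $\ln(DT/\delta)$ and constants that depend on the kernels.

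\subsection{Problem Formulation}
The best decomposition in round $t$ has cost
\begin{equation}\label{eq:opt}
\OPT_t=\min_{x}\ \sum_{i=1}^D g^i_t(x^i)\quad\text{subject to}\quad \Comp\big(f^1_t(x^1),\dots,f^D_t(x^D)\big)\le L_t .
\end{equation}
The known rule $\Comp:\R^D\to\R$ is $1$-Lipschitz for the $\ell_1$ norm. Examples are the sum (latency), the maximum (a bottleneck), and $1-\prod_i(1-v^i)$ with each $v^i$ clipped to $[0,1]$ (failure probability). We write
\[
r_t(x)=\sum_i g^i_t(x^i)-\OPT_t,\qquad v_t(x)=\big(\Comp(f^1_t(x^1),\dots,f^D_t(x^D))-L_t\big)^+ .
\]

\begin{assumption}[Regularity]\label{as:rkhs}
The functions $f^i_t,g^i_t$ have norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k^i$ with $k^i(x,x)=1$. The kernel is either Mat\'ern with smoothness $\nu_i>0$, in which case $\kappa_i:=d_i/\nu_i$, or squared exponential (SE), in which case $\kappa_i:=0$.
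\end{assumption}

\begin{assumption}[Bounded shadow price]\label{as:price}
Problem~\eqref{eq:opt} is feasible in every round. There is a known $\Lambda\ge1$ such that $r_t(x)\ge-\Lambda v_t(x)$ for all $t$ and $x$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:price} says that a unit of violation saves at most $\Lambda$ units of cost. This is the classical exact-penalty condition~\cite{burke}, and it requires neither convexity nor strict feasibility. For example, let latencies add, let $X^i=[0,1]$, and let $x=0$ be feasible. The assumption then holds if $g^i_t(x')-g^i_t(x)\le\Lambda(f^i_t(x)-f^i_t(x'))$ whenever $x'\le x$. To see this, shrink an infeasible decomposition toward $0$ until the constraint is tight.
\end{remark}

\subsection{Formulation for Online Learning}
The dynamic regret and the hard violation are
\[
R_T=\sum_{t=1}^T r_t(x_t)^+,\qquad V_T=\sum_{t=1}^T v_t(x_t).
\]
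Our $R_T$ dominates the signed regret of~\cite{odin}, because a round that saves cost by breaking the SLA earns no credit.

\smallskip\noindent\textbf{Volatility heterogeneity:}
Let $S_i\in[T]$ and $\Delta_i\ge0$ satisfy
\[
1+\#\{t:h^i_{t+1}\ne h^i_t\}\le S_i,\qquad \sum_{t<T}\|h^i_{t+1}-h^i_t\|\le\Delta_i .
\]
The orchestrator knows neither budget. The \emph{stand-alone rate} of domain $i$ is
\begin{equation}\label{eq:rho}
\rho_i=T\cdot\min\Big\{\Big(\frac{S_i}{T}\Big)^{\frac1{2+\kappa_i}},\ \Big(\frac1T\Big)^{\frac1{2+\kappa_i}}+\Big(\frac{\Delta_i}{T}\Big)^{\frac1{3+\kappa_i}}\Big\}.
\end{equation}
For the SE kernel this is the familiar $\min\{\sqrt{S_iT},\ \sqrt T+\Delta_i^{1/3}T^{2/3}\}$.

\smallskip\noindent\textbf{The composite problem:}
We solve a more general problem with the same feedback. The sets $X^i$ are finite, of any size, and $h^i_t:X^i\to[-1,1]^m$. At the start of round $t$ the learner sees a real function $\Phi_t$, from a sequence fixed in advance, such that
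\[
|\Phi_t(x,u)-\Phi_t(x,\tilde u)|\le\sum_{i=1}^D\|u^i-\tilde u^i\|\qquad\text{for all }x\in\textstyle\prod_iX^i\text{ and }u,\tilde u\in(\R^m)^D .
\]
The loss is $\ell_t(x)=\Phi_t\big(x,(h^i_t(x^i))_{i}\big)$, and the regret is $\Reg_T=\sum_t(\ell_t(x_t)-\min_x\ell_t(x))$. We assume $T=2^J$ with $J\ge1$, repeating the last round if necessary. For a failure probability $\delta\in(0,1)$ we put $\iota=\ln(6DT^3/\delta)$.

\section{Abstaining Surrogate Model}
\subsection{What Is Required of a Surrogate}
An interval $I$ of rounds is \emph{$\omega$-calm} for domain $i$ if $\|h^i_s-h^i_t\|\le\omega$ for all $s,t\in I$.

\begin{definition}\label{def:sur}
An \emph{$(\eps,\omega,M)$-surrogate} for domain $i$, where $M\ge1$ is an integer, is a deterministic rule that maps a list of stored samples to a function $P:X^i\to\R^m\cup\{\bot\}$. The symbol $\bot$ means abstention. An offered sample $(x,y)$ is stored if and only if $P(x)=\bot$. We require two properties.
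\begin{enumerate}
\item[(S1)] Out of any $T$ offers, at most $M$ are stored.
\item[(S2)] Suppose the list is empty at the start of an $\omega$-calm interval $I$, and $(x^i_t,y^i_t)$ is offered in some rounds of $I$. The rounds and points may be chosen adaptively, but without access to current or future noise. Then with probability at least $1-e^{-\iota}$, in every round $t\in I$ we have $\|P(x)-h^i_t(x)\|\le\eps$ wherever $P(x)\neq\bot$.
\end{enumerate}
\end{definition}

\subsection{Learning the Unknown Functions}
We use Gaussian process regression with a finite-rank kernel on each cell of a partition, and we abstain where the posterior variance is large. The construction combines KWIK regression~\cite{strehl,szita} with partitioning and local polynomials~\cite{janz,lee}. We include the proofs because tolerance to drift is essential later. The index $i$ is dropped in this subsection.

\begin{lemma}[Local regression]\label{lem:ridge}
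Let $X$ be split into $K$ cells, and let $\phi:X\to\R^r$. Suppose that on each cell, each coordinate of each $h_t$ is uniformly within $\alpha$ of some $\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|_2\le\theta_{\max}$. Suppose that $\ln\det(I_r+\sum_{k\le T}\phi(x_k)\phi(x_k)^\top)\le G$ for all $x_1,\dots,x_T$, where $G\ge1$. Set
\[
\beta=\theta_{\max}+\sigma\sqrt{G+2\iota+2\ln(mK)},\qquad s=\min\Big\{1,\frac{\eps}{2\beta}\Big\},\qquad \omega=\frac{\eps}{4(1+\sqrt{2G})}.
\]
If $\alpha\le\omega$, there is an $(\eps,\omega,\lceil2KG/s^2\rceil)$-surrogate.
\end{lemma}
\begin{proof}
Consider a cell with $n$ stored samples, whose features are $\phi_1,\dots,\phi_n$, and let $A=I_r+\sum_k\phi_k\phi_k^\top$. Abstain at $x$ if $\|\phi(x)\|_{A^{-1}}>s$. Otherwise predict each coordinate by $\langle\hat\theta,\phi(x)\rangle$, where $\hat\theta=A^{-1}\sum_k\phi_ky_k$. Every stored sample multiplies $\det A$ by at least $1+s^2\ge e^{s^2/2}$. Hence $n\le2G/s^2$, which gives (S1).

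For (S2), fix a cell and a coordinate, and take the parameter $\theta$ of the first round of $I$. Then $y_k=\langle\theta,\phi_k\rangle+e_k+\xi_k$ with $|e_k|\le2\omega$. The self-normalized inequality~\cite[Theorem~1]{abbasi} states that with probability at least $1-\delta'$, at all times,
\[
\Big\|\sum_k\phi_k\xi_k\Big\|_{A^{-1}}^2\le\sigma^2\big(\ln\det A+2\ln(1/\delta')\big).
\]
Apply it to all cells and coordinates with $\delta'=e^{-\iota}/(mK)$. Since $\|\sum_k\phi_ke_k\|_{A^{-1}}\le\|e\|_2$, we get $\|\hat\theta-\theta\|_A\le\beta+2\omega\sqrt n$. The error of any prediction is therefore at most
\[
s\beta+2\omega s\sqrt n+2\omega\le\eps/2+2\omega(\sqrt{2G}+1)=\eps.\qedhere
\]
\end{proof}

\begin{lemma}[Mat\'ern and SE kernels]\label{lem:kernel}
Under Assumption~\ref{as:rkhs}, for every finite set of targets and every $\eps\in[1/T,1/2]$ there is an $(\eps,\omega,M)$-surrogate with $1/\omega=\Ot(1/\eps)$ and $M=\Ot\big(\eps^{-\kappa}(1+\sigma^2/\eps^2)\big)$.
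\end{lemma}
\begin{proof}
A function $u$ of norm at most $1$ extends to $\R^d$ with $\int|\hat u|^2/\hat k\le C$, where $\hat k$ is the spectral density.

For a Mat\'ern kernel, $\hat k(\zeta)\asymp(1+|\zeta|^2)^{-\nu-d/2}$. Let $q=\lfloor\nu\rfloor+1$ and $\eta\in(0,1]$, and split $u$ at frequency $|\zeta|=1/\eta$. By Cauchy--Schwarz, the high-frequency part is bounded by $C\eta^\nu$, and the derivatives of order $q$ of the low-frequency part are bounded by $C\eta^{\nu-q}$. By Taylor's theorem, on each cube of side $\eta$ the function $u$ is within $\alpha=C\eta^\nu$ of a polynomial of degree less than $q$.

For the SE kernel, Cauchy--Schwarz bounds the derivatives of order $q$ by $C^q\sqrt{q!}$. So on the whole unit cube, $u$ is within $\alpha=C^q/\sqrt{q!}$ of such a polynomial, with a larger $C$.

On the targets in a cell, these polynomials form a space of dimension at most $r=q^d$. Choose interpolation points that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange basis is bounded by $1$. When $\alpha\le1$, the approximating polynomial has coefficients bounded by $2$ in this basis. Let $\phi$ be $T$ times this basis, padded with zeros. We may then take $\theta_{\max}=2\sqrt r/T\le2\sqrt r\,\eps$ and $G=r\ln(1+T^3)$.

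It remains to ensure $\alpha\le\omega$. In the Mat\'ern case take $\eta\asymp\omega^{1/\nu}$, so that $K=O(\omega^{-\kappa})$. In the SE case take $K=1$ and let $q$ be a large multiple of $\ln T$. Lemma~\ref{lem:ridge} now gives the claim.
\end{proof}

\section{Algorithm Design and Theoretical Analysis}
\subsection{Algorithm Overview}
\system runs one \emph{monitor} $a=(i,j)$ for each domain $i\in[D]$ and level $j\in[J]$. The monitor has accuracy $\eps_a=2^{-j}$ and holds two copies of an $(\eps_a,\omega_a,M_a)$-surrogate. The \emph{tracker} $P_a$ informs decisions, and the \emph{auditor} is used only to test the tracker. We order the monitors by increasing $j$, breaking ties by $i$, so that coarser monitors come earlier.

\smallskip\noindent\textbf{Windows and epochs:}
Monitor $a$ has a \emph{window} $w_a$. Its initial value $w^0_a$ is the largest integer power of two not exceeding $\sqrt{M_aT/D}$. As soon as $w_a<M_a$, possibly at the outset, the monitor \emph{retires}: its tracker abstains everywhere from then on, and it does nothing else. Until then it works in \emph{blocks}, which are dyadic intervals $\{(k-1)w_a+1,\dots,kw_a\}$.

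The window can change only at the end of an \emph{epoch}. The epochs of $a$ are the dyadic intervals of length
\begin{equation}\label{eq:epoch}
E_a=\max\{w^0_{a'}:\ a'\text{ is }a\text{ or an earlier monitor, and }w^0_{a'}\ge M_{a'}\}.
\end{equation}
Each block of a monitor thus lies within one epoch of that monitor, and within one epoch of every later monitor that has not retired.

For every $a$ and every dyadic interval $B\subseteq[T]$, we draw an independent \emph{audit time} $\tau_{a,B}$. It is uniform on $B$ with probability $1/D$ and equals $\infty$ otherwise.

\smallskip\noindent\textbf{Combining the levels:}
Given $x^i\in X^i$, let $q_0=0$. For $j=1,\dots,J$, let $q_j=q_{j-1}$ if $P_{(i,j)}(x^i)=\bot$. Otherwise let $q_j$ be $P_{(i,j)}(x^i)$ clipped coordinatewise to within $9\cdot2^{-j}$ of $q_{j-1}$. Put $\hat h^i_t(x^i)=q_J$, and define
\begin{gather}
\hat\ell_t(x)=\Phi_t\big(x,(\hat h^i_t(x^i))_i\big),\qquad b_t(x)=\frac{3D}T+24\sum_{a=(i,j)}\eps_a\mathbf 1\{P_a(x^i)=\bot\},\label{eq:hat}\\
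\underline\ell_t=\min_x\big(\hat\ell_t(x)-2b_t(x)\big),\qquad \Gamma_t(x)=\hat\ell_t(x)+b_t(x)-\underline\ell_t .\label{eq:gap}
\end{gather}
The \emph{default decision} $\bar x_t$ attains the minimum in~\eqref{eq:gap}. The quantity $\Gamma_t(x)$ is a pessimistic estimate of the regret of $x$. Note that $\Gamma_t\ge3b_t$, with equality at $\bar x_t$. All ties are broken by a fixed rule. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[t]
\caption{\system}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, failure probability $\delta$, and a surrogate for each monitor
\FOR{$t=1,\dots,T$}
\STATE Empty the tracker of every monitor whose block begins at $t$.
\STATE For every monitor $a$ whose current block $B$ has $\tau_{a,B}=t$, start an empty auditor. It runs until $B$ ends.
\STATE \emph{Flag} the current block of each monitor $a$ whose tracker and running auditor both predict at some point and differ there by more than $2\eps_a$.
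\STATE Observe $\Phi_t$, and compute $\bar x_t$ and $\Gamma_t$ from~\eqref{eq:hat} and~\eqref{eq:gap}.
\STATE Monitor $a=(i,j)$ \emph{requests} the round if its running auditor abstains at $x^i$ for some $x$ with $\Gamma_t(x)\le144D\eps_a$. Let $a_t$ be the earliest requester, if any, and let $x'_t$ be such an $x$ for it.
\STATE Toss a fair coin.
\STATE \textbf{Heads:} play $x_t=\bar x_t$, and offer each domain's sample to all of its trackers.
\STATE \textbf{Tails:} if $a_t$ exists, play $x_t=x'_t$ and offer the sample of its domain to its auditor only. Otherwise play $x_t=\bar x_t$ and discard the feedback.
\STATE For every monitor $a$ whose epoch ends at $t$, halve $w_a$ if more than $2M_aT/(Dw_a^2)+\iota$ of its blocks of the current length have been flagged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An audit at accuracy $\eps$ may pay about $D\eps$ per sample. This lets it examine one domain even when the profitable move involves all of them. Auditing only one block in $D$ offsets the higher price.

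\smallskip\noindent\textbf{Computation and communication:}
There are at most $2DJ$ surrogates. A round needs at most $DJ+1$ searches over decompositions and $DJ$ searches within single domains. As in~\cite{odin}, the joint searches are in general nonconvex. The messages exchanged with the domains are the same as Odin's.

\subsection{Theoretical Analysis}
For each monitor $a=(i,j)$, fix a partition of $[T]$ into the least possible number $N_a$ of intervals that are $\omega_a$-calm for domain $i$. We call these intervals \emph{pieces}. Define
\begin{equation}\label{eq:Q}
Q_a=\min\big\{T,\sqrt{M_a(N_a+D)T}\big\},\qquad H_i=\max_{j\in[J]}\,2^{-j}Q_{(i,j)} .
\end{equation}
In round $t$, monitor $a$ is \emph{wrong at $x$} if $P_a(x^i)\ne\bot$ and $\|P_a(x^i)-h^i_t(x^i)\|>3\eps_a$. It is \emph{exposed} if no earlier monitor requests the round and $a$ is wrong at some $x$ with $\Gamma_t(x)\le144D\eps_a$. We set $\eps_{a_t}=0$ when there is no requester.

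The first lemma is deterministic. It splits the regret of a round into charges to individual monitors.

\begin{lemma}[One round]\label{lem:round}
In every round,
\[
\ell_t(x_t)-\min_x\ell_t(x)\le4b_t(\bar x_t)+288D\eps_{a_t}+48\sum_{a\ \mathrm{exposed}}\eps_a .
\]
\end{lemma}
\begin{proof}
Fix $x$ and $i$. Let $k\in\{0,\dots,J\}$ be maximal such that the trackers of levels $1,\dots,k$ neither abstain nor are wrong at $x$. We claim that $\|q_j-h^i_t(x^i)\|\le3\cdot2^{-j}$ for $j\le k$. This holds for $j=0$. If it holds for $j-1$, the prediction at level $j$ is within $9\cdot2^{-j}$ of $q_{j-1}$, so it is not clipped, and the claim holds for $j$.

The remaining levels move the estimate by at most $9\cdot2^{-k}$ in total. The error of $\hat h^i_t(x^i)$ is thus at most $3/T$ if $k=J$. Otherwise it is at most $24\cdot2^{-(k+1)}$, and level $k+1$ abstains or is wrong. The Lipschitz property gives
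\begin{equation}\label{eq:err}
|\hat\ell_t(x)-\ell_t(x)|\le b_t(x)+z(x),\qquad z(x):=24\sum_{a\text{ wrong at }x}\eps_a .
\end{equation}

A monitor that is wrong at $x$ has $\eps_a<\Gamma_t(x)/(144D)$, or comes after $a_t$, or is exposed. Accuracies within a domain form a geometric sequence. The first group therefore has total accuracy at most $\Gamma_t(x)/72$, and the second at most $2D\eps_{a_t}$. Hence
\[
z(x)\le\tfrac13\Gamma_t(x)+Y,\qquad Y:=48D\eps_{a_t}+24\sum_{a\text{ exposed}}\eps_a .
\]
By~\eqref{eq:err} and $\Gamma_t\ge3b_t$, every $x$ satisfies
\begin{align*}
\ell_t(x)&\ge\underline\ell_t+\Gamma_t(x)-2b_t(x)-z(x)\ge\underline\ell_t-Y,\\
\ell_t(x)&\le\underline\ell_t+\Gamma_t(x)+z(x)\le\underline\ell_t+\tfrac43\Gamma_t(x)+Y .
\end{align*}
The regret is at most $\frac43\Gamma_t(x_t)+2Y$, and $\Gamma_t(x_t)\le3b_t(\bar x_t)+144D\eps_{a_t}$ by construction.
\end{proof}

The algorithm cannot see which rounds are exposed, and counting them is the main task. For a block $B$ of monitor $a$, let $W_B$ be the set of tails rounds in $B$ in which $a$ is exposed. Let $U_B$ consist of the rounds of $W_B$ that are followed by at least $M_a$ further rounds of $W_B$ in the same piece. Both sets are empty for a dyadic interval that is not used as a block. Let $\mathcal F_s$ be generated by the coins and noise of rounds $1,\dots,s$ and by the audit times of all intervals that begin by round $s$.

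\begin{lemma}[Non-interference]\label{lem:indep}
For every monitor $a$ and dyadic interval $B=\{s+1,\dots,s+w\}$,
\[
\E\big[\,|U_B|\ \big|\ \mathcal F_s\big]=Dw\cdot\Pr\big(\tau_{a,B}\in U_B\ \big|\ \mathcal F_s\big).
\]
\end{lemma}
\begin{proof}
Whether $B$ is a block of $a$ is determined by $\mathcal F_s$, so suppose that it is. Let $\mathcal G$ be generated by $\mathcal F_s$, the coins and noise in $B$, and all audit times of monitors earlier than $a$. Then $\tau_{a,B}$ is independent of $\mathcal G$.

By~\eqref{eq:epoch}, the windows of $a$ and of all later monitors are constant during $B$ and are determined by $\mathcal F_s$. We show by induction over the rounds of $B$ that $\mathcal G$ determines all trackers, as well as the auditors, flags and windows of all monitors earlier than $a$.

In a given round these objects determine $\bar x_t$, $\Gamma_t$, and the requests of the earlier monitors. On heads, the decision is $\bar x_t$ and only trackers receive data. On tails with an earlier requester, the decision and the auditor that receives data are determined by the same objects. On any other tails round, none of these objects receives data. Trackers are emptied according to the windows. An earlier monitor's flags and window depend only on its own tracker and auditor. This completes the induction.

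Exposure of $a$ depends only on these objects and on the fixed sequences $(h^i_t)$ and $(\Phi_t)$. So $U_B$ is $\mathcal G$-measurable, and $\Pr(\tau_{a,B}\in U_B\mid\mathcal G)=|U_B|/(Dw)$.
\end{proof}

Let $n^\bot_a$, $n^{\rm req}_a$ and $n^{\rm exp}_a$ count the rounds in which $P_a(\bar x^i_t)=\bot$, in which $a_t=a$, and in which $a$ is exposed, respectively.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, the following hold for every monitor $a$ and every $w\in\{1,2,4,\dots,T\}$.
\begin{enumerate}
\item[(a)] In every block that lies within one piece, all predictions of the tracker are $\eps_a$-accurate. All predictions of every auditor are $\eps_a$-accurate during the piece in which it starts.
\item[(b)] Let $\mathcal B$ be the family of all dyadic intervals of length $w$, or of those not contained in one piece, or of those contained in a given epoch. At most $2|\mathcal B|/D+\iota$ members of $\mathcal B$ have $\tau_{a,B}<\infty$.
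\item[(c)] Each of $n^\bot_a,n^{\rm req}_a,n^{\rm exp}_a$ is at most $4n'+4\iota$, where $n'$ is the same count restricted to heads rounds (for $n^\bot_a$) or to tails rounds (for the other two).
\item[(d)] $\sum_{|B|=w}|U_B|\le4Dw\sum_{|B|=w}\mathbf 1\{\tau_{a,B}\in U_B\}+5Dw\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is (S2), applied conditionally on the past and on the audit times. For the rest, let $Z_k\in[0,c]$ be a finite adapted sequence with conditional means $\mu_k$. By convexity, the conditional means of $e^{Z_k/c}$ and $e^{-Z_k/c}$ are at most $e^{2\mu_k/c}$ and $e^{-\mu_k/(2c)}$. By Markov's inequality, each of
\[
\sum_kZ_k\le2\sum_k\mu_k+c\iota,\qquad\sum_k\mu_k\le2\sum_kZ_k+2c\iota
\]
fails with probability at most $e^{-\iota}$. The first gives (b). The second gives (c), because each counted event is determined before the coin is tossed. For (d), apply the first to $|U_B|\in[0,w]$ and the second to $\mathbf 1\{\tau_{a,B}\in U_B\}$, and connect them by Lemma~\ref{lem:indep}.

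We have used at most $4T+(J+1)(T+4)+3\le6T^2$ events for each of at most $DT$ monitors. A union bound finishes the proof.
\end{proof}

We work on this event from now on. In the next two lemmas we fix a monitor and drop the subscript $a$. The first shows that a window shrinks only as far as the changes of its own domain justify.

\begin{lemma}[Windows]\label{lem:window}
Every block length $w$ used by the monitor satisfies $DM\le Dw\le Q$ and $MT/w\le2Q$. In particular, it uses at most $2Q/M$ blocks. If it ever retires, then $T\le2Q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:conc}(a), a block within one piece is never flagged. Fewer than $N$ dyadic intervals of length $w$ meet more than one piece. By (b), at most $2N/D+\iota$ blocks of length $w$ are flagged. So $w$ is halved only if $N>MT/w^2$. Together with the choice of $w^0$, this shows that every value of the window satisfies $w>\frac12\sqrt{MT/(N+D)}$, that is,
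\[
MT/w<2\sqrt{M(N+D)T}.
\]
If the monitor retires with window $w<M$, then $T<MT/w$, and hence $T\le2Q$.

A length $w$ that is used satisfies $M\le w\le\sqrt{MT/D}$. This gives $MT/w\le T$, and hence $MT/w\le2Q$. It also gives $DM\le T$, and hence $Dw\le\sqrt{MDT}\le Q$. Finally, the number of blocks is at most $T/w$ for the smallest length $w$ used.
\end{proof}

\begin{lemma}[Charges to one monitor]\label{lem:count}
If the monitor is not retired at the outset, then
\[
n^\bot+Dn^{\rm req}+n^{\rm exp}=O\big(J(\iota Q+E)\big).
\]
Otherwise $n^\bot\le2Q$ and $n^{\rm req}=n^{\rm exp}=0$.
\end{lemma}
\begin{proof}
The second statement follows from Lemma~\ref{lem:window}. For the first, we have $D\le Q$, so by Lemma~\ref{lem:conc}(c) it suffices to bound the counts restricted to heads or tails. At most $J+1$ block lengths are used.

\emph{Abstentions.} Before retirement, every heads round with $P(\bar x^i_t)=\bot$ stores a sample, so each block has at most $M$ such rounds. Adding the rounds after retirement gives a total of at most $4Q$.

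\emph{Requests.} Every tails round with $a_t=a$ stores a sample in the auditor, so each audit has at most $M$ such rounds. By Lemma~\ref{lem:conc}(b), blocks of length $w$ contribute at most $DM(2T/(Dw)+\iota)\le(4+\iota)Q$ to $D$ times the count.

\emph{Exposures.} We must bound $\sum_B|W_B|$. This is at most $T$, so we may assume $Q<T$, and then $MN\le Q^2/T\le Q$. Each intersection of a block with a piece contains at most $M$ rounds of $W_B\setminus U_B$. There are at most $N+2Q/M$ nonempty intersections, so $\sum_B|W_B\setminus U_B|\le3Q$.

Next we show that $\tau_{a,B}\in U_B$ forces a flag. In that case at least $M+1$ rounds of $W_B$ occur while the auditor is running in its starting piece. In each of them the tracker errs by more than $3\eps$ at $x^i$, for some $x$ with $\Gamma_t(x)\le144D\eps$. If the auditor predicts at $x^i$, its error is at most $\eps$, and the block is flagged. If it abstains, then $a$ requests the round. No earlier monitor does and the coin shows tails, so the auditor stores a sample. By (S1), the second case cannot occur $M+1$ times.

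Let $F_w$ be the total number of flagged blocks of length $w$. Before the last epoch in which this length is used, the count is at most the halving threshold. That epoch adds at most $2E/(Dw)+\iota$ flags, by Lemma~\ref{lem:conc}(b). Thus $DwF_w\le2MT/w+2E+2\iota Dw$. By Lemma~\ref{lem:conc}(d) and Lemma~\ref{lem:window},
\[
\sum_{|B|=w}|U_B|\le4DwF_w+5Dw\iota\le(16+13\iota)Q+8E .
\]
Summing over the block lengths completes the proof.
\end{proof}

We can now state the two main guarantees.

\begin{theorem}[Direct sum]\label{thm:main}
There is an absolute constant $C$ such that, for every composite problem and any surrogates satisfying Definition~\ref{def:sur}, with probability at least $1-\delta$ Algorithm~\ref{alg} achieves
\[
\Reg_T\le C\,(\log_2T)^2\,\iota\,\sum_{i=1}^DH_i ,
\]
where $H_i$ is defined in~\eqref{eq:Q}. The algorithm does not use the numbers $N_a$.
\end{theorem}

\begin{theorem}[SLA decomposition]\label{thm:sla}
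Under Assumptions~\ref{as:rkhs} and~\ref{as:price}, and with no knowledge of any $S_i$ or $\Delta_i$, \system achieves with probability at least $1-\delta$
\[
\frac{R_T}{\Lambda}+V_T=\Ot\Bigg(\sum_{i=1}^D\rho_i+\sum_{i=1}^DT\Big(\frac DT\Big)^{\frac1{2+\kappa_i}}\Bigg).
\]
\end{theorem}

\begin{remark}[The second sum]\label{rem:D}
The second sum does not depend on the changes. Its $i$-th term is at most $\sqrt D\rho_i$, so the bound is $\Ot(\sum_i\rho_i)$ for every fixed $D$. That term is at most $\rho_i$ if $S_i\ge D$ and $\Delta_i\ge D(D/T)^{1/(2+\kappa_i)}$. The latter condition holds, for instance, when $\Delta_i\ge1$ and $T\ge D^{3+\kappa_i}$. For such budgets the dependence on $D$ is optimal as well. For many nearly static domains, a gap of up to $\sqrt D$ remains.
\end{remark}

\begin{remark}[Other models]
Theorem~\ref{thm:main} allows a different model for each domain. Suppose a domain offers $K$ discrete targets with arbitrary responses, such as step functions caused by integer resource blocks. Lemma~\ref{lem:ridge} with singleton cells gives $H_i=\Ot(\sqrt{K(S_i+D)T})$. For an arbitrary kernel with information gain $\gamma_T\ge1$, one cell and $G=2\gamma_T$ give $H_i=\Ot(\gamma_T\sqrt{(S_i+D)T})$. Several simultaneous SLAs are covered by increasing $m$ and letting $v_t$ be the largest violation.
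\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Lemma~\ref{lem:round} over the rounds gives
\[
\Reg_T\le12D+\sum_a\eps_a\big(96\,n^\bot_a+288\,Dn^{\rm req}_a+48\,n^{\rm exp}_a\big).
\]
We apply Lemma~\ref{lem:count}. The terms in $Q_a$ satisfy $\sum_a\eps_aQ_a\le J\sum_iH_i$. For the terms in $E_a$, let $a'$ attain the maximum in~\eqref{eq:epoch}. Then $\eps_a\le\eps_{a'}$, and Lemma~\ref{lem:window} gives
\[
\eps_aE_a\le\eps_{a'}w^0_{a'}\le\eps_{a'}Q_{a'}/D\le\max_iH_i/D .
\]
Since there are $DJ$ monitors, $\sum_a\eps_aE_a\le J\max_iH_i$. Finally $H_i\ge1$, which absorbs the term $12D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sla}]
A function $u$ of RKHS norm at most $1$ satisfies $|u|\le1$ and $|u(x)-u(x')|^2\le2-2k^i(x,x')$. So each $X^i$ has a finite subset such that rounding to it changes every such function by at most $1/(DT)$. We run Algorithm~\ref{alg} on these subsets, with the surrogates of Lemma~\ref{lem:kernel} and
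\[
\Phi_t\big(x,(f^i,g^i)_i\big)=\frac1{3\Lambda}\Big(\sum_ig^i+2\Lambda\big(\Comp(f^1,\dots,f^D)-L_t\big)^+\Big).
\]
This function has the required Lipschitz property because $\Lambda\ge1$. Rounding an optimal decomposition shows that the minimum of $\ell_t$ over the finite sets is at most $\OPT_t/(3\Lambda)+1/T$. By Assumption~\ref{as:price},
\[
3\Lambda\ell_t(x)-\OPT_t=r_t(x)+2\Lambda v_t(x)\ge r_t(x)^++\Lambda v_t(x).
\]
Therefore $R_T/\Lambda+V_T\le3(\Reg_T+1)$.

It remains to bound $H_i$. Cut $[T]$ greedily into maximal $\omega_a$-calm intervals. Each interval but the last, together with the next round, accounts for more than $\omega_a$ of the variation. Hence $N_a\le\min\{S_i,1+\Delta_i/\omega_a\}$. Lemma~\ref{lem:kernel} now gives
\[
H_i=\Ot\Big(\sup_{\eps>0}\ \min\Big\{\eps T,\ \sqrt{\eps^{-\kappa_i}\big(\min\{S_i,1+\Delta_i/\eps\}+D\big)T}\Big\}\Big).
\]
The minimum of an increasing and a nonincreasing function is at most their common value where they cross. So for all $\eps,n>0$,
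\[
\min\{\eps T,\sqrt{\eps^{-\kappa_i}nT}\}\le T(n/T)^{\frac1{2+\kappa_i}},\qquad
\min\{\eps T,\sqrt{\eps^{-\kappa_i-1}\Delta_iT}\}\le T(\Delta_i/T)^{\frac1{3+\kappa_i}} .
\]
Using these with $n\in\{1,S_i,D\}$ and the subadditivity of the square root, we obtain $H_i=\Ot\big(\rho_i+T(D/T)^{1/(2+\kappa_i)}\big)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Lower Bounds}
In this section $\Comp$ is the sum, and all noise coordinates are independent standard Gaussians.

\subsection{Every Domain Must Be Paid For}
We run the single-function constructions of~\cite{besbes,scarlett,iwazaki} independently in all domains, under a constraint that makes their errors add.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $X^i=[0,1]^{d_i}$, and fix any budgets $S_i\in[T]$ and $\Delta_i\ge0$. For every algorithm, even one that knows the budgets, there is an instance that respects them and satisfies Assumptions~\ref{as:rkhs} and~\ref{as:price} with $\Lambda=1$, such that
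\[
\E R_T=\E V_T\ge c\sum_{i=1}^D\rho_i .
\]
The constant $c>0$ depends only on which kernels occur.
\end{theorem}
\begin{proof}
Fix a domain and drop its index. For all small $\eps$ there are $K\ge\max\{2,c_1\eps^{-\kappa}\}$ functions $\psi_k$ of norm at most $1$ with the following properties:
\begin{itemize}
\item $-\eps\le\psi_k\le0$ and $\min\psi_k=-\eps$;
\item $\sum_k\psi_k^2\le2\eps^2$ pointwise;
\item the sets $\mathcal A_k=\{\psi_k<-(1-c_0)\eps\}$ are disjoint.
\end{itemize}
Here $c_0,c_1>0$ depend on the kernel. For the SE kernel, use the kernel sections at two opposite corners of the cube, multiplied by $-\eps$. For a Mat\'ern kernel, use disjointly supported smooth bumps of depth $\eps$ and width $\eta$. By scaling the Fourier transform, their norm is at most $C\eps\eta^{-\nu}$, so $\eta=(C\eps)^{1/\nu}$ works.

Put $\eps(n)=c_2(n/T)^{1/(2+\kappa)}$ for a small constant $c_2$. Let $N$ be the largest $n\in[S]$ with $(n-1)\eps(n)\le\Delta$, and let $\eps=\eps(N)$. If $N<S$, then $2N\eps\ge N\eps(N+1)>\Delta$, so $\eps=\Omega((\Delta/T)^{1/(3+\kappa)})$. We also have $\eps\ge\eps(1)$. Whether or not $N=S$, it follows that $\eps T=\Omega(\rho)$.

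Split $[T]$ into $N$ intervals of length at most $2T/N$. On each, set $f_t=g_t=\psi_k$ for an independent uniform index $k$. Do this independently for every domain, and set $L_t=-\sum_i\eps_i$. The budgets are respected and $\OPT_t=L_t$. Moreover,
\[
r_t(x)=v_t(x)=\sum_i\big(f^i_t(x^i)+\eps_i\big),
\]
and every summand is nonnegative. In particular, Assumption~\ref{as:price} holds.

Fix a domain and one of its intervals, and condition on all other indices. Let $\mathbb P_k$ be the law of the interaction under index $k$. Let $\mathbb P_0$ be the law when this domain's functions vanish on this interval. By the chain rule, with $t$ ranging over the interval,
\[
\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac1K\sum_t\E_0\sum_k\psi_k(x^i_t)^2\le\frac{4\eps^2T}{NK}\le\frac18,
\]
provided $c_2$ is small. By Pinsker's inequality and the disjointness of the $\mathcal A_k$, each round of the interval satisfies
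\[
\frac1K\sum_k\mathbb P_k(x^i_t\in\mathcal A_k)\le\frac1K+\frac14\le\frac34 .
\]
So the domain contributes at least $c_0\eps/4$ per round in expectation. Sum over rounds and domains, and choose indices for which the expected regret is at least its average.
\end{proof}

\subsection{The Shadow Price Is Necessary}
In a static network, Odin needs no bound on the shadow price. Two changes are enough to make such a bound necessary for our regret $R_T$.

\begin{proposition}\label{prop:price}
Let $D=1$ and $X^1=\{0,1\}$, with the SE kernel. There is a constant $c>0$ such that the following holds for all $A\ge1$ and $1\le\Lambda\le c\sqrt T/A$. Suppose an algorithm has $\E V_T\le A\sqrt T$ on every static instance satisfying Assumptions~\ref{as:rkhs} and~\ref{as:price}. Then it has $\E R_T\ge\Lambda\sqrt T/(32A)$ on an instance with $S_1\le3$ that satisfies both assumptions.
\end{proposition}
\begin{proof}
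Let $\eps=8A/\sqrt T$ and $L_t=0$. The static instance has $(f,g)=(0,\Lambda\eps)$ at target $0$ and $(f,g)=(\eps,0)$ at target $1$. For small $c$ we have $\eps\le1$, and both assumptions hold. Each play of target $1$ causes violation $\eps$, so it is played at most $T/8$ times in expectation.

Let $n=\lfloor\eps^{-2}\rfloor$. There are at least $T/(2n)$ disjoint intervals of length $n$. In one of them, $I$, target $1$ is played at most $n/4$ times in expectation. Now set $f_t(1)=0$ for $t\in I$. Both assumptions still hold. The KL divergence from the static law to the new law is at most $(\eps^2/2)(n/4)\le1/8$, so their total variation distance is at most $1/4$.

In the new instance, target $0$ is therefore played in $I$ at least $n/2$ times in expectation. Each such play has regret $\Lambda\eps$. Hence $\E R_T\ge\Lambda\eps n/2\ge\Lambda/(4\eps)=\Lambda\sqrt T/(32A)$.
\end{proof}

On these instances \system has $V_T=\Ot(\sqrt T)$ and $R_T=\Ot(\Lambda\sqrt T)$. By the proposition, no algorithm with that violation guarantee can improve the factor $\Lambda$ by more than logarithms.

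\section{Conclusion}
An E2E SLA couples the decisions of the domains, but it need not couple their costs of learning. \system tracks the best decomposition at the sum of the domains' stand-alone rates, without being told which domains are volatile. This is minimax optimal up to logarithmic factors for every fixed number of domains and bounded shadow price. The analysis assumes that network changes do not react to the orchestrator. We have not optimized the constants or evaluated the algorithm empirically. It remains open whether the factor of up to $\sqrt D$ in Remark~\ref{rem:D} can be removed when many domains are nearly static.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{abernethy} J.~Abernethy, K.~Amin, M.~Draief, and M.~Kearns. Large-scale bandit problems and KWIK learning. \emph{ICML}, 2013.
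\bibitem{astudillo} R.~Astudillo and P.~Frazier. Bayesian optimization of composite functions. \emph{ICML}, 2019.
\bibitem{auer02} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem{adswitch} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem{besson} L.~Besson, E.~Kaufmann, O.-A.~Maillard, and J.~Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{JMLR}, 23, 2022.
\bibitem{burke} J.~V.~Burke. Calmness and exact penalization. \emph{SIAM J.\ Control Optim.}, 29, 1991.
\bibitem{semi} W.~Chen, L.~Wang, H.~Zhao, and K.~Zheng. Combinatorial semi-bandit in the non-stationary environment. \emph{UAI}, 2021.
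\bibitem{chen19} Y.~Chen, C.-W.~Lee, H.~Luo, and C.-Y.~Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. \emph{COLT}, 2019.
\bibitem{odin} D.~Cheng, R.~K.~Sheshadri, A.~Kak, N.~Choi, X.~Zhou, and B.~Ji. Odin: Effective end-to-end SLA decomposition for 5G/6G network slicing via online learning. \emph{MobiHoc}, 2025. arXiv:2509.13511.
\bibitem{deng} Y.~Deng, X.~Zhou, A.~Ghosh, A.~Gupta, and N.~B.~Shroff. Interference constrained beam alignment for time-varying channels via kernelized bandits. \emph{WiOpt}, 2022.
\bibitem{hong} K.~Hong, Y.~Li, and A.~Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. \emph{AISTATS}, 2023.
\bibitem{hsu} C.~S.-H.~Hsu et al. Online SLA decomposition: Enabling real-time adaptation to evolving network systems. Preprint, 2024.
\bibitem{hu} Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
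\bibitem{iwazaki} S.~Iwazaki and S.~Takeno. Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052, 2024.
\bibitem{janz} D.~Janz, D.~Burt, and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.
\bibitem{kobayashi} M.~Kobayashi, A.~Suzuki, R.~Kawahara, and M.~Kobayashi. Contextual bandit-based decomposition of network slice requirements under cumulative resource budget constraints. arXiv:2609.09624, 2026.
\bibitem{lee} M.~Lee, S.~Shekhar, and T.~Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. \emph{ISIT}, 2022.
\bibitem{levy} O.~Levy, N.~Touitou, and A.~Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
\bibitem{kwik} L.~Li, M.~Littman, T.~Walsh, and A.~Strehl. Knows what it knows: A framework for self-aware learning. \emph{Machine Learning}, 82, 2011.
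\bibitem{scarlett} J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{strehl} A.~Strehl and M.~Littman. Online linear regression and its application to model-based reinforcement learning. \emph{NeurIPS}, 2007.
\bibitem{szita} I.~Szita and C.~Szepesv\'ari. Agnostic KWIK learning and efficient approximate reinforcement learning. \emph{COLT}, 2011.
\bibitem{wang} K.~Wang, B.~Wilder, S.~Suen, B.~Dilkina, and M.~Tambe. Harnessing heterogeneity: Learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003, 2021.
\bibitem{master} C.-Y.~Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}, 2021.
\bibitem{config} W.~Xu, Y.~Jiang, B.~Svetozarevic, and C.~Jones. Constrained efficient global optimization of expensive black-box functions. \emph{ICML}, 2023.
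\end{thebibliography}

\end{document}
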